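# The Approximability of Single-Leg Protection Levels Under Customer Choice Behavior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Ryzin and Vulcano (2008a) compute stationary points of expected revenue over nested protection levels when demand is an arbitrary random sequence of customers with preference lists. We ask what global guarantee an efficient method could offer in their model. We consider a single leg whose classes are nested by fare, with demand given as a list of sample paths.

Suppose the classes, whose number is unrestricted, carry $K+1$ distinct fares. For every fixed $K\ge2$ and $\epsilon>0$, it is NP-hard to approximate the best protection levels within a factor $K-\epsilon$. This holds under theft and standard nesting, even if customers want one seat each, arrive in low-to-high order, and consider at most two classes. The constant $K$ is sharp. If the lowest fare is zero, closing all classes below a suitable fare attains it. Otherwise, under theft nesting, we attain $K+\epsilon$ in quasi-polynomial time. When $K$ is not fixed, the hardness factor grows to $\Omega(\log\rho/\log\log\rho)$, where $\rho$ is the ratio of the extreme fares, against a known guarantee of $1+\ln\rho$.

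The hard instances use dependent demand, customer choice, and polynomially large fare ratios. Under theft nesting with polynomially bounded integer fares, removing either of the last two features yields a quasi-polynomial approximation scheme.

*Key words:* choice behavior; revenue management; protection levels; buy-up; hardness of approximation

## 1. Introduction

Nested protection levels are the standard device for rationing seats among fare classes, and on a single leg they are usually regarded as easy to compute. With independent demands that arrive in increasing fare order, the optimal levels follow from a simple recursion (Brumelle and McGill 1993). Brumelle et al. (1990) treat two dependent classes, and Belobaba and Weatherford (1996) adjust the levels for customers who buy up. Talluri and van Ryzin (2004) characterize the optimal dynamic policy when successive customers choose independently according to a general choice model.

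For richer demand models, protection levels are tuned by simulation (Bertsimas and de Boer 2005, van Ryzin and Vulcano 2008b). Van Ryzin and Vulcano (2008a) bring customer choice into this approach. Their demand is any random sequence of customers with ranked preferences, and they give a stochastic gradient method with a local convergence guarantee. They observe that revenue is not quasiconcave, so their algorithm cannot be expected to find a global optimum. This leaves open whether another algorithm could find one, or at least secure a constant fraction of its revenue.

Existing hardness results in choice-based revenue management rest on the difficulty of selecting an offer set. Bront et al. (2009) prove this problem NP-hard for overlapping logit segments. For ranked preferences over $n$ products, Aouad et al. (2018) establish hardness factors $n^{1-\epsilon}$ and $\log^{1-\epsilon}\rho$, where $\rho$ is the ratio of the extreme prices. Such results transfer to networks with a separate leg for each product. They do not apply to a single leg with a given nesting order, where there are only $n+1$ offer sets. We know of no earlier inapproximability result for that case.

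In the other direction, a simple guarantee is available. With $K+1$ distinct fares, closing all classes below a random fare earns at least $1/(K+1)$ of the revenue of a clairvoyant seller, and at least $1/K$ if the lowest fare is zero. No forecast is needed. This is the price-skimming argument of Eren and Maglaras (2010); see also Ball and Queyranne (2009), Ma et al. (2021), and, for assortments, Berbeglia and Joret (2020).

In this paper, we show that full knowledge of the demand distribution barely improves this guarantee for efficiently computed protection levels. It is NP-hard to tell whether the best levels earn almost all of the clairvoyant revenue or only about $1/K$ of it (Theorem 1). The instances have the low-to-high arrivals and buy-up behavior of the first numerical example of van Ryzin and Vulcano (2008a), with many classes and dependent demands. Unless P = NP, therefore, no polynomial-time method has a constant-factor guarantee in their model, even on one leg. Theorem 2 gives a nearly tight bound in terms of $\rho$.

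We complement the lower bounds with two quasi-polynomial approximation schemes for theft nesting (Theorem 3). They show that the constant $K$ is exact for quasi-polynomial algorithms, unless NP has such algorithms. They also show that the construction needs both choice and widely spread fares.

Section 2 states the model, §3 proves the lower bounds, and §4 presents the algorithms. We conclude in §5. Two proofs are given in the appendices.

### 1.1. Notation

We write $a^+=\max\{a,0\}$, $[N]=\{1,\dots,N\}$, and $\mathbf 1\{\cdot\}$ for an indicator. Vector inequalities hold componentwise, $\log$ has base 2, and a minimum over the empty set is $+\infty$.

## 2. Model Formulation

### 2.1. Nesting Policy

The leg has $C$ seats and $n$ classes, each consisting of one product. The fares are $0\le r_1\le\dots\le r_n$; this numbering reverses that of van Ryzin and Vulcano (2008a). Several classes may share a fare. The distinct fares are $f_0<f_1<\dots<f_K$, with $K\ge1$, and $\rho=f_K/f_0$ when $f_0>0$.

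A policy is a vector of limits
$$0=b_0\le b_1\le\dots\le b_n=C,$$
where $C-b_c$ is the protection level for the classes above $c$. Under *theft nesting*, class $c$ is open while total sales are below $b_c$. Like van Ryzin and Vulcano, we use theft nesting unless we say otherwise. Under *standard nesting*, class $c$ is open while, for every $c'\ge c$, sales in classes $1,\dots,c'$ are below $b_{c'}$.

### 2.2. Demand Model

A sample path is a sequence of customers $t=1,\dots,T$. Each has a nonempty ranked list of classes and buys one seat in the first open class on it, if there is one.

An instance lists finitely many sample paths, customer by customer, with rational probabilities. Its size $\Lambda$ is its encoding length, with $C$ written in unary. Such a list can be sampled, so our lower bounds also cover methods that access demand through a simulator. For randomized methods, the assumption P $\ne$ NP becomes RP $\ne$ NP.

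### 2.3. Sample Path Revenues

Let $h_t$ be the highest class on the list of customer $t$. Total sales satisfy $s_0=0$ and
$$s_t=\max\{s_{t-1},\ \min\{s_{t-1}+1,\ b_{h_t}\}\}.\tag{1}$$
Induction on $t$ shows that, for $0\le\lambda\le1$,
$$b'\ge\lambda b\quad\Longrightarrow\quad s_t(b')\ge\lambda s_t(b)\ \text{ for all }t.\tag{2}$$

Let $\varphi_t(c)$ be the fare of the customer's favorite class among $c,\dots,n$, with $\varphi_t(c)=0$ for $c>h_t$. This favorite is either $c$ or her favorite among $c+1,\dots,n$. Hence $\varphi_t$ is nondecreasing on $1,\dots,h_t$. She pays
$$\sum_{c=1}^n\varphi_t(c)\cdot\operatorname{length}\big([s_{t-1},s_t]\cap[b_{c-1},b_c]\big).\tag{3}$$

Let $g(b)$ be the expected total revenue and $g^*$ its maximum. An algorithm achieves *factor* $\alpha$ if it always returns $b$ with $g(b)\ge g^*/\alpha$.

For real $b$, equations (1) and (3) describe the continuous model of van Ryzin and Vulcano, in which requests may be accepted partially. A standard rounding argument shows that real limits add nothing.

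**Lemma 1.** *From real limits $b$ one can compute, in polynomial time, integer limits $b'$ with $g(b')\ge g(b)$.*

*Proof.* Let $\psi(x)=\lfloor x+\xi\rfloor$, with $\xi$ uniform on $[0,1)$. This map fixes integers and commutes with minima, maxima, and adding 1. By (1), $s_t(\psi(b))=\psi(s_t(b))$. Each length in (3) is a difference of two expressions formed from its four endpoints by minima and maxima. Since $\mathbb E\psi(x)=x$, we obtain $\mathbb E g(\psi(b))=g(b)$. The vector $\psi(b)$ takes at most $n+1$ values, and we select the best. □

Limits are therefore integers from now on.

### 2.4. Cutoff Policies

Let $S_j$ be the number of seats sold at fare $f_j$ or higher. With $f_{-1}=0$,
$$g(b)=\sum_{j=0}^K(f_j-f_{j-1})\,\mathbb E S_j(b).\tag{4}$$
If $D_j$ customers have $r_{h_t}\ge f_j$, then $S_j\le\min\{C,D_j\}$. Thus $g^*$ is at most the *clairvoyant revenue*
$$U=\sum_{j=0}^K(f_j-f_{j-1})\,\mathbb E\min\{C,D_j\},$$
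which is the expected sum of the $\min\{C,T\}$ largest values $r_{h_t}$.

*Cutoff $j$* sets $b_c=0$ if $r_c<f_j$ and $b_c=C$ otherwise. The following is the known price-skimming bound.

**Proposition 1.** *Let $H=\sum_{j:f_j>0}(1-f_{j-1}/f_j)$. Under either form of nesting, a random cutoff whose distribution depends only on the fares earns at least $U/H$. Moreover, $H\le K$ if $f_0=0$, and $H\le\min\{K+1,\,1+\ln\rho\}$ otherwise.*

*Proof.* Cutoff $j$ earns at least $f_j\,\mathbb E\min\{C,D_j\}$. For $f_j>0$, select it with probability $(1-f_{j-1}/f_j)/H$. Each term of $H$ is at most 1, and $1-1/x\le\ln x$. □

## 3. Hardness of Approximation

### 3.1. Results and Overview

Call an instance a *buy-up instance* if it has the following properties:

- Every list is $(c)$ or $(c,c')$, with $c<c'\le c+2$.
- Along every sample path, both the first and the last entries of the lists are nondecreasing.
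- The fares are integers no larger than $C^3$.

**Theorem 1.** *Fix $K\ge2$, $0<\epsilon<1/4$, and $f_0\in\{0,1\}$. For buy-up instances with $K+1$ distinct fares, the lowest being $f_0$, it is NP-hard to distinguish between*
$$g^*\ge(1-\epsilon)U\qquad\text{and}\qquad g^*\le(1/K+\epsilon)U.$$
*Consequently, achieving any constant factor smaller than $K$ is NP-hard. Both statements hold under theft nesting and under standard nesting.*

**Theorem 2.** *There is a constant $\gamma>0$ such that achieving factor $\gamma\log\rho/\log\log\rho$ is NP-hard on buy-up instances with $f_0=1$, $\rho$ sufficiently large, and $K$ unrestricted. This holds under both forms of nesting.*

The sample paths of our instances come in $K$ equally valuable *levels*. Nearly all the value of a path lies in a final block of buy-up customers. They pay the high fare only if their first choice has closed and their second is still open.

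The firm can arrange this in two ways. It can set the limits of many cheap classes so that these absorb the randomness in earlier demand. This works at all levels at once, but it requires solving a hard combinatorial problem. Alternatively, it can leave slack in the limits of one level. That is easy, but the slack keeps a discount open on every path of a higher level, so it can be exploited only once.

The combinatorial problem is the following. Say that a set $I$ *separates* a pair $(E,F)$ if $I\cap E\ne\emptyset$ and $I\cap F=\emptyset$.

**Lemma 2.** *There is an NP-hard promise problem with the following property. Given an instance of sufficiently large size $L$ and a power of two $A\le2\log L$, one can construct in polynomial time an explicitly listed distribution of pairs $(E,F)$ of disjoint subsets of some $[N]$ such that:*

*(i) for a yes-instance, some $I$ separates $(E,F)$ with probability at least $1-1/A$;*

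*(ii) for a no-instance, every $I$ separates $(E,F)$ with probability at most $1/A$.*

This problem is a close relative of agnostic learning of monomials (Feldman et al. 2009). Appendix A derives the form we need directly from label cover.

### 3.2. The Construction

Let $A\ge\max\{K,4\}$ be a power of two, and take the distribution of Lemma 2. For $j=1,\dots,K$, put
$$q_j=A^{3(K-j)},\qquad \Gamma=Aq_1,\qquad B_0=2(N+1)\Gamma,\qquad B_j=B_{j-1}+q_j.$$
The capacity is $C=B_K$, and $f_j=CA^{3j}$ for $j\ge1$. Thus $f_jq_j$ has the same value $V=CA^{3K}$ at every level. Such balancing of geometric fares against demand is familiar from assortment reductions such as that of Aouad et al. (2018).

The classes, in increasing order, are
$$1,\dots,N,\quad v_0,\quad p_1,v_1,\quad\dots,\quad p_K,v_K.$$
Classes $1,\dots,N$ have fare $f_0$. Class $v_j$ has fare $f_j$, and class $p_j$ has fare $f_{j-1}$.

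To generate a sample path, draw a uniform level $j\in[K]$ and an independent pair $(E,F)$. Then draw $\theta$ uniformly from $\{0,\dots,Aq_j-1\}$, so that $\theta<\Gamma$. Give the following classes a *mark* and a list.

| Class $c$ | Mark $a_c$ | List |
|---|---|---|
| $i\in E$ | $2i\Gamma$ | $(i)$ |
| $i\in F$ | $(2i+1)\Gamma-\theta$ | $(i)$ |
| $v_0$ | $B_0-\theta$ | $(v_0)$ |
| $p_k$, $1\le k<j$ | $B_k-\theta$ | $(v_{k-1},p_k)$ |
| $p_j$ | $B_{j-1}$ | $(v_{j-1},p_j)$ |

The marks are nondecreasing in class order. Precede them by an initial mark $-\theta$. For each marked class in increasing order, a block of customers with the indicated list arrives. The size of the block is the mark of the class minus the preceding mark. In particular, the block of $p_k$ has $q_k$ customers for $k<j$, and the block of $p_j$ has $\theta$ customers. The path ends with a *final block* of $q_j$ customers with list $(v_{j-1},v_j)$.

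Since $A^{3K}\le\Gamma^2\le C^2$, this is a buy-up instance. Its size is polynomial in $L$ and $A^K$.

Theft and standard nesting produce the same sales on these paths, for every $b$. The two rules agree about class $c$ whenever no class above $c$ has been sold. A customer considers a class below one already sold only when she considers $v_{k-1}$ after a sale of $p_k$ or $v_k$. At that earlier sale $v_{k-1}$ was closed, and neither rule reopens a class. It therefore suffices to analyze theft nesting.

### 3.3. Analysis

On a path of level $j$, let $Z$ be the fraction of the final block that buys $v_j$.

**Lemma 3.** *For every $b$, we have $V\,\mathbb EZ\le g(b)\le V(\mathbb EZ+1/A)$. Also, $V\le U\le(1+1/A)V$.*

*Proof.* Sales of $v_j$ earn $VZ$. We bound all other possible payments.

- The blocks up to and including that of $v_0$ contain $B_0$ customers, who pay at most $C\le V/A^3$ in total.
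- For $k<j$, the block of $p_k$ pays at most $q_kf_{k-1}\le V/A^3$.
- The block of $p_j$, together with the final customers who buy $v_{j-1}$, pays at most $(A+1)q_jf_{j-1}\le(A+1)V/A^3$.

The sum is at most $(K+A+1)V/A^3\le V/A$. The same bounds apply to a clairvoyant seller, who can collect $V$ from the final block. □

Let $\sigma$ be the number of seats sold before the final block. The block of class $c$, if it has $d$ customers, changes total sales from $s$ to $\min\{s+d,b_c\}$, because $s\le b_c$ when it arrives. Unrolling this recursion, $\sigma$ is the minimum of $a_{p_j}+\theta$ and the numbers $b_c+a_{p_j}-a_c$ over marked classes $c$. That is,
$$\sigma=\min\big\{b_{p_j},\ B_{j-1}+\min\{\mu,\ \nu+\theta\}\big\},\tag{5}$$
where
$$\mu=\min_{i\in E}(b_i-2i\Gamma),$$
$$\nu=\min\Big\{0,\ \min_{i\in F}\big(b_i-(2i+1)\Gamma\big),\ b_{v_0}-B_0,\ \min_{1\le k<j}(b_{p_k}-B_k)\Big\}.$$
Neither $\mu$ nor $\nu$ depends on $\theta$.

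**Lemma 4.** *For a yes-instance, some $b$ has $\mathbb EZ\ge1-1/A$.*

*Proof.* Take $I$ from Lemma 2(i). Set $b_i=2i\Gamma$ for $i\in I$ and $b_i=(2i+1)\Gamma$ for the other $i\in[N]$. Set $b_{v_0}=B_0$ and $b_{p_k}=b_{v_k}=B_k$ for $k\ge1$. These limits are feasible.

If $I$ separates $(E,F)$, then $\mu=\nu=0$, and (5) gives $\sigma=B_{j-1}$. Class $v_{j-1}$ is then closed and $q_j$ seats remain for $v_j$, so $Z=1$. □

Now fix arbitrary limits $b$. Call level $k$ *loose* if
$$b_{p_k}-b_{v_{k-1}}\ge2q_k\qquad\text{or}\qquad b_{v_k}-b_{p_k}\ge q_k/A,$$
and *tight* otherwise.

**Lemma 5.** *If level $k$ is loose, then $Z=0$ on every path of level $j>k$.*

*Proof.* Before the block of $p_k$, sales are at most $b_{v_{k-1}}$. After it, they are at most
$$\min\{b_{v_{k-1}}+q_k,\ b_{p_k}\}\le b_{v_k}-q_k/A,$$
whichever of the two conditions holds. The number of customers still to come is
$$q_{k+1}+\dots+q_j+\theta<(2+A)q_{k+1}\le A^2q_{k+1}=q_k/A.$$
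Sales therefore stay below $b_{v_k}\le b_{v_{j-1}}$, and the whole final block buys $v_{j-1}$. □

**Lemma 6.** *For a no-instance, $\mathbb E[Z\mid j]\le5/A$ at every tight level $j$.*

*Proof.* Write $w=b_{v_{j-1}}$. If $\sigma=b_{p_j}$, fewer than $q_j/A$ seats remain for $v_j$, so $Z<1/A$. If $\sigma\le w-q_j$, then $Z=0$.

In the remaining case, $w-q_j<\sigma<b_{p_j}<w+2q_j$. Put $\tau=w+2q_j-B_{j-1}$. Equation (5) gives
$$\tau-3q_j<\min\{\mu,\ \nu+\theta\}<\tau.\tag{6}$$
It suffices to show that (6) has probability at most $4/A$.

Suppose first that (6) holds and $\nu+\theta<\tau$. Given $(E,F)$, this confines $\theta$ to at most $3q_j$ of its $Aq_j$ values. The probability is at most $3/A$.

Suppose instead that (6) holds and $\nu+\theta\ge\tau$. Then $\mu<\tau$. Consider
$$I_j=\{i\in[N]:\ b_i-2i\Gamma<\tau\},$$
which depends only on $b$ and $j$. This set meets $E$ because $\mu<\tau$. It misses $F$ because every $i\in F$ satisfies
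$$b_i-2i\Gamma\ge\nu+\Gamma>\nu+\theta\ge\tau.$$
So $I_j$ separates $(E,F)$, an event of probability at most $1/A$ by Lemma 2(ii). □

*Proof of Theorem 1.* Consider a no-instance and any $b$. Each level before the first loose one has $\mathbb E[Z\mid j]\le5/A$. The first loose level, if there is one, has $Z\le1$, and all later levels have $Z=0$. Hence $\mathbb EZ\le1/K+5/A$. With Lemmas 3 and 4,
$$\begin{aligned}g^*&\ge(1-1/A)V\ge(1-2/A)U&&\text{for a yes-instance},\\ g^*&\le(1/K+6/A)V\le(1/K+6/A)U&&\text{for a no-instance}.\end{aligned}\tag{7}$$
Take $A$ to be a constant power of two with $A\ge\max\{K,6/\epsilon\}$. The construction then runs in polynomial time. Finally, $g(b)$ and $U$ can be evaluated in polynomial time, and the ratio of the bounds in (7) tends to $K$ as $A$ grows. □

*Proof of Theorem 2.* Take a power of two $A\in[\log L,2\log L]$ and $K=\lfloor\log L/\log\log L\rfloor$. For large $L$ we have $K\le A$ and $A^{3K}\le L^6$. The construction is therefore polynomial, and $\rho=CA^{3K}\le L^{O(1)}$. It follows that $\log\rho/\log\log\rho=O(K)$. By (7), the ratio between the two cases is at least $(3/4)/(7/K)>K/10$. □

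### 3.4. Robustness of the Construction

The gap does not depend on ties between fares. Adding $c\eta$ to $r_c$ makes all fares distinct and changes every revenue by at most $nC\eta$.

Nor does it depend on the discreteness of demand. The convergence analysis of van Ryzin and Vulcano assumes continuously distributed quantities, so let each customer request an amount uniform on $[1-\eta,1]$, with partial acceptance. Under theft nesting, each $s_t$ moves by at most $T\eta$. By (3), the revenue of a path moves by at most $2T^2r_n\eta$, uniformly over real $b$.

In both cases, an inverse-polynomial $\eta$ preserves (7) up to an arbitrarily small relative error.

## 4. Approximation Schemes

The next result identifies two settings in which a global guarantee is possible. Its proof is in Appendix B.

**Theorem 3.** *Under theft nesting, for $0<\epsilon<1$, limits with $g(b)\ge(1-\epsilon)g^*$ can be computed in the following times.*

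*(a) If $f_0>0$, for arbitrary lists and arrival orders, in time $\Lambda^{O(M\log(MC))}$, where $M=\lceil 2f_{K-1}/(\epsilon f_0)\rceil$.*

*(b) If every list has length one, for arbitrary fares and arrival orders, in time $\Lambda^{O(K\log(2C)/\epsilon)}$.*

For fixed $\epsilon$, part (a) is quasi-polynomial whenever the fare ratio is polylogarithmic in $\Lambda$. Part (b) is quasi-polynomial for polynomially bounded integer fares: rounding the positive fares down to powers of $1+\epsilon$ loses a factor of at most $1+\epsilon$ and leaves $O(\log\Lambda/\epsilon)$ distinct values. In neither setting, then, can a constant factor above 1 be NP-hard, unless NP has quasi-polynomial algorithms.

The top fare does not appear in the running time of part (a). This closes the gap between Proposition 1 and Theorem 1.

**Corollary 1.** *Under theft nesting with $K+1$ distinct fares, factor $K+\epsilon$ can be achieved in quasi-polynomial time for every fixed $\epsilon>0$. If $f_0=0$, factor $K$ can be achieved in polynomial time.*

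*Proof.* If $f_0=0$, take the best cutoff and apply Proposition 1.

Otherwise, cap all fares at $f_1$ and leave the lists unchanged. Revenue in the capped instance is the sum of the terms $j=0,1$ in (4). That instance has two fares, so Theorem 3(a) with accuracy $\epsilon'$ applies with $M=\lceil2/\epsilon'\rceil$. Each of the other $K-1$ terms of (4) is at most the revenue of the corresponding cutoff. The best of these $K$ policies therefore achieves factor $K-1+1/(1-\epsilon')$. Take $\epsilon'=\epsilon/(1+\epsilon)$. □

## 5. Conclusions

At the level of generality chosen by van Ryzin and Vulcano (2008a), a local guarantee cannot be replaced by a polynomial-time constant-factor guarantee unless P = NP. The obstacle is already present on one leg with low-to-high arrivals and simple buy-up. With $K+1$ fares the approximation threshold is $K$, and a policy that uses no forecast comes within one unit of it.

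These are worst-case statements, and they are consistent with the good numerical performance reported for the gradient method. Our instances use many classes, strongly dependent demands, and widely spread fares. Three questions remain:

1. Does a comparable lower bound hold when the blocks of demand are independent?
2. Can the schemes of Theorem 3 be made polynomial?
3. Is the factor $\log\log\rho$ in Theorem 2 necessary?

## Appendix A. Proof of Lemma 2

A *label cover* instance consists of a bipartite multigraph on $X\cup Y$, a probability distribution with full support on its edges, an alphabet $\Sigma$, and a possibly partial map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling of the vertices satisfies $e=(x,y)$ if $\pi_e$ sends the label of $x$ to the label of $y$. The *value* is the largest probability, over labelings, that a random edge is satisfied. We use the following result with $c=3$.

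**Theorem A1** (Dinur and Steurer 2014, Corollary 1.4 of the arXiv version). *For every constant $c>0$, it is NP-hard to decide whether a label cover instance of size $L$, with alphabet size at most $L$, has value 1 or value at most $(\log L)^{-c}$.*

We first make the maps total. Add $L$ new symbols, and split each edge into $L$ equally likely copies. In the $i$th copy, send every label without an image to the $i$th new symbol. A vertex of $Y$ labeled with a new symbol satisfies at most a $1/L$ share of its edge weight, so the value rises by at most $1/L$. For large $L$, a no-instance now has value at most $(\log L)^{-3}+1/L\le A^{-2}$.

Next we form a random set $W\subseteq\Sigma$ that contains each label with probability $1/A$, pairwise independently. Embed $\Sigma$ in the smallest field of characteristic two with at least $\max\{|\Sigma|,A\}$ elements. Fix a subset $W_0$ of density $1/A$ in the field. Let $W=\{\beta\in\Sigma:z\beta+z'\in W_0\}$, where $z$ and $z'$ are independent uniform field elements. There are polynomially many outcomes.

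The ground set $[N]$ is $X\times\Sigma$. Draw an edge $(x,y)$ independently of $W$, and put
$$F=\{(x',\alpha):\ \pi_{e'}(\alpha)\in W\text{ for some edge }e'=(x',y)\},\qquad E=(\{x\}\times\Sigma)\setminus F.$$

For (i), take a labeling that satisfies all edges, and let $I$ consist of the vertices of $X$ paired with their labels. If the label of $y$ is not in $W$, then $I$ misses $F$ and meets $E$. This has probability $1-1/A$.

For (ii), fix $I$ and define
$$I_x=\{\alpha:(x,\alpha)\in I\},\qquad J_y=\bigcup_{e'=(x',y)}\pi_{e'}(I_{x'}).$$
Separation requires $I_x\ne\emptyset$ and $J_y\cap W=\emptyset$. Fix an edge $(x,y)$ with $I_x\neq\emptyset$, so that $J_y\ne\emptyset$. The variable $|J_y\cap W|$ has mean $|J_y|/A$ and variance at most $|J_y|/A$. By Chebyshev's inequality, it vanishes with probability at most $A/|J_y|$. Hence
$$\Pr(I\text{ separates }(E,F))\le A\cdot\mathbb E\left[\frac{\mathbf 1\{I_x\ne\emptyset\}}{|J_y|}\right],$$
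with $0/0$ read as 0.

Label each $x$ with a fixed element of $I_x$ and each $y$ with a uniform element of $J_y$, whenever these sets are nonempty. An edge $(x,y)$ with $I_x\ne\emptyset$ is satisfied with probability $1/|J_y|$. The expectation above is therefore at most the value of the instance, which is at most $A^{-2}$. □

## Appendix B. Proof of Theorem 3

For an integer $M\ge2$, put $\lambda=1-1/M$ and
$$\mathcal G=\{0\}\cup\{\lceil(1+1/M)^i\rceil:i\ge0\}.$$
The grid $\mathcal G$ has $O(M\log(2C))$ points in $[0,C]$. Rounding a nonnegative integer $z$ down to $\mathcal G$ leaves at least $\lambda z$.

### B.1. Part (a)

We write revenue as a reward for total sales minus penalties for open discount classes. Shrinking the optimal limits slightly costs little reward, and it leaves enough slack to minimize the penalties by an approximate dynamic program. The states resemble the exponential histograms of Datar et al. (2002). Elbassioni et al. (2007) use similar approximate profiles for pricing on a line.

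*Step 1: Normalization.* Replace each customer by $M$ consecutive copies, and multiply the capacity by $M$. This only rescales the continuous model. By Lemma 1, it suffices to solve the new instance, which has an optimal vector $b^*$ whose entries are multiples of $M$. Until the end of Step 4, $C$ denotes the new capacity.

Let $1,\dots,m$ be the classes with fare below $f_K$. Raising all the other limits to $C$ changes nothing until sales reach $b_m$. After that, every sale earns $f_K$, and by (2) the total number of sales does not fall. We therefore consider only vectors with $b_c=C$ for $c>m$, and we take $b^*$ to be of this form.

Let $a$ be obtained by rounding $b^*_1,\dots,b^*_m$ down to $\mathcal G$. There are $(n+1)^{O(M\log C)}$ possibilities for $a$. We run the remaining steps for each and keep the output with the largest $g$, so we may assume that $a$ is known. Define the integer vector $b^\circ$ by $b^\circ_c=\lambda b^*_c$ for $c\le m$. Then
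$$\lambda a\le b^\circ\le a\le b^*,\qquad a\ge\lambda b^*.\tag{8}$$

*Step 2: Decomposition of revenue.* Let $O_{tu}(b)=\mathbf 1\{s_{t-1}<b_u\}$ indicate that class $u$ is open to customer $t$; note that $O_{t0}=0$. Put $d_t(c)=(f_{K-1}-\varphi_t(c))^+$ for $c\le h_t$, and $d_t(c)=0$ otherwise. This function is nonincreasing and vanishes above $m$. The revenue of a path equals
$$f_{K-1}s_T-\sum_t\sum_{u=1}^m\big(d_t(u)-d_t(u+1)\big)O_{tu}+(f_K-f_{K-1})S_K,$$
because the inner sum telescopes to the value of $d_t$ at the lowest open class.

For a customer with $h_t>m$, let $u_t$ be the largest $c\le m$ with $\varphi_t(c)<f_K$, or 0 if there is none. She pays $f_K$ exactly when $s_{t-1}<C$ and $O_{tu_t}=0$. Let $\mathcal T=\{t:h_t>m,\ s_{t-1}(a)<C\}$. By (2),
$$S_K(b)\ge\sum_{t\in\mathcal T}\big(1-O_{tu_t}(b)\big)\qquad\text{if }b\le a,$$
and the reverse inequality holds if $b\ge a$.

Substituting and taking expectations, we obtain
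$$g(b)\ge f_{K-1}\,\mathbb Es_T(b)+\kappa-\sum_{u=1}^mP_u(b)\qquad\text{if }b\le a,\tag{9}$$
with the reverse inequality if $b\ge a$. Here $\kappa=(f_K-f_{K-1})\mathbb E|\mathcal T|$. Each $P_u$ is a linear combination of the indicators $O_{tu}$, over customers and paths, with known nonnegative coefficients that do not depend on $b$.

*Step 3: Monotonicity of the penalties.* Fix $u$ and let $z_t=(b_u-s_t)^+$. By (1), $z_0=b_u-b_0$ and
$$z_t=\min\big\{z_{t-1},\ \max\{z_{t-1}-1,\ (b_u-b_{h_t})^+\}\big\}.$$
Since $O_{tu}=\mathbf 1\{z_{t-1}>0\}$, the penalty $P_u$ depends only on the distances $b_u-b_w$ for $0\le w<u$. It is nondecreasing in each of them.

*Step 4: Dynamic program.* For an integer $x\in[0,C]$, let $G(x)$ consist of 0 and all integers $z\in[0,x]$ such that, for some $i\ge0$, $2^i$ divides $z$ and $x-z\le3M2^i$. Then $|G(x)|=O(M\log C)$. For an integer $z\in[0,x]$, let $\lfloor z\rfloor_x$ denote $z$ rounded down to $G(x)$. This rounding has two properties.

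First,
$$x-z\le x-\lfloor z\rfloor_x\le(1+1/M)(x-z).\tag{10}$$
To see this, let $2^i$ be the largest power of two not exceeding $\max\{1,(x-z)/M\}$. Rounding $z$ down to a multiple of $2^i$ moves it by at most $(x-z)/M$. The result is within $(2M+1)2^i$ of $x$, so it lies in $G(x)$.

Second, if $x'\ge x$, then $G(x')\cap[0,x]\subseteq G(x)$. Hence $\lfloor z\rfloor_{x'}=\lfloor\lfloor z\rfloor_x\rfloor_{x'}$.

Define the *state* of $b$ at stage $u$ to be $(\lfloor b_w\rfloor_{b_u})_{w\le u}$. Its last entry is $b_u$. Let $\hat P_u(b)$ be $P_u$ evaluated at this state. By the second property, the state at stage $u$ and the value $b_{u+1}$ determine the next state. States are nondecreasing vectors, so each stage has at most $(C+1)(n+1)^{O(M\log C)}$ of them. A shortest-path computation thus finds integer limits $\hat b$ that minimize $\sum_u\hat P_u(b)$ subject to $\lambda a\le b\le a$.

*Step 5: Revenue guarantee.* By (8), $b^\circ$ is feasible for this minimization. Step 3, inequality (10), and $(1+1/M)\lambda\le1$ give
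$$\sum_uP_u(\hat b)\le\sum_u\hat P_u(\hat b)\le\sum_u\hat P_u(b^\circ)\le\sum_uP_u(b^*).$$
Also $\hat b\ge\lambda^2b^*$, so (2) gives $s_T(\hat b)\ge(1-2/M)s_T(b^*)$. Applying (9) to $\hat b$ and its reverse to $b^*$,
$$g(\hat b)\ge g^*-\frac{2f_{K-1}}{M}\,\mathbb Es_T(b^*)\ge(1-\epsilon)g^*,$$
because $g^*\ge f_0\,\mathbb Es_T(b^*)$. In terms of the original instance, the running time is $\Lambda^{O(M\log(MC))}$. □

### B.2. Part (b)

Take $M=\lceil1/\epsilon\rceil$, and let $b^*$ be optimal. Let $\beta_j$ be the largest limit $b^*_c$ among classes with fare below $f_j$, with $\beta_0=0$. For each class $c<n$ with fare $f_j$, obtain $b'_c$ by rounding $b^*_c-\beta_j$ down to $\mathcal G$ and adding $\beta_j$. Put $b'_n=C$.

The vector $b'$ is feasible and has $O(KM\log(2C))$ distinct entries. All vectors with so few distinct entries can be enumerated in the stated time. By (4), it remains to show that $S_j(b')\ge\lambda S_j(b^*)$ for every $j$ and every path.

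Fix $j$, and call a class *high* if its fare is at least $f_j$. Let $b''$ agree with $b'$ on the high classes and with $b^*$ on the others. Since $b'\le b''$, total sales under $b'$ never exceed those under $b''$. Lists have length one, so every high request accepted under $b''$ is accepted under $b'$. Thus $S_j(b')\ge S_j(b'')$.

The sales under $b''$ and $b^*$ coincide until they reach $\beta_j$. From then on only high classes sell, and their limits satisfy $b''_c-\beta_j\ge\lambda(b^*_c-\beta_j)$. Applying (2) to the sales beyond $\beta_j$ gives $S_j(b'')\ge\lambda S_j(b^*)$. □

## References

Aouad, A., V. Farias, R. Levi, D. Segev. 2018. The approximability of assortment optimization under ranking preferences. *Oper. Res.* **66** 1661–1669.

Ball, M. O., M. Queyranne. 2009. Toward robust revenue management: Competitive analysis of online booking. *Oper. Res.* **57** 950–963.

Belobaba, P. P., L. R. Weatherford. 1996. Comparing decision rules that incorporate customer diversion in perishable asset revenue management situations. *Decision Sci.* **27** 343–363.

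Berbeglia, G., G. Joret. 2020. Assortment optimisation under a general discrete choice model: A tight analysis of revenue-ordered assortments. *Algorithmica* **82** 681–720.

Bertsimas, D., S. de Boer. 2005. Simulation-based booking limits for airline revenue management. *Oper. Res.* **53** 90–106.

Bront, J. J. M., I. Méndez-Díaz, G. Vulcano. 2009. A column generation algorithm for choice-based network revenue management. *Oper. Res.* **57** 769–784.

Brumelle, S. L., J. I. McGill. 1993. Airline seat allocation with multiple nested fare classes. *Oper. Res.* **41** 127–137.

Brumelle, S. L., J. I. McGill, T. H. Oum, K. Sawaki, M. W. Tretheway. 1990. Allocation of airline seats between stochastically dependent demands. *Transportation Sci.* **24** 183–192.

Datar, M., A. Gionis, P. Indyk, R. Motwani. 2002. Maintaining stream statistics over sliding windows. *SIAM J. Comput.* **31** 1794–1813.

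Dinur, I., D. Steurer. 2014. Analytical approach to parallel repetition. *Proc. 46th ACM Sympos. Theory Comput.* 624–633. arXiv:1305.1979.

Elbassioni, K., R. Sitters, Y. Zhang. 2007. A quasi-PTAS for profit-maximizing pricing on line graphs. *Proc. 15th Eur. Sympos. Algorithms* 451–462.

Eren, S. S., C. Maglaras. 2010. Monopoly pricing with limited demand information. *J. Revenue Pricing Management* **9** 23–48.

Feldman, V., P. Gopalan, S. Khot, A. K. Ponnuswami. 2009. On agnostic learning of parities, monomials, and halfspaces. *SIAM J. Comput.* **39** 606–645.

Ma, W., D. Simchi-Levi, C.-P. Teo. 2021. On policies for single-leg revenue management with limited demand information. *Oper. Res.* **69** 207–226.

Talluri, K. T., G. J. van Ryzin. 2004. Revenue management under a general discrete choice model of consumer behavior. *Management Sci.* **50** 15–33.

van Ryzin, G., G. Vulcano. 2008a. Computing virtual nesting controls for network revenue management under customer choice behavior. *Manufacturing Service Oper. Management* **10** 448–467.

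van Ryzin, G., G. Vulcano. 2008b. Simulation-based optimization of virtual nesting controls for network revenue management. *Oper. Res.* **56** 865–880.
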